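# A short proof of the Locatelli–Schoen theorem on convex envelopes over triangles

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locatelli and Schoen described the convex envelope over a triangle of a function that has an indefinite Hessian, is concave or strictly convex along each edge, and satisfies one further convexity condition when all three edges are strictly convex. We give a short proof of their theorem under the same hypotheses. A single argument, with no equations to solve, covers one, two and three strictly convex edges. It also shows that the resulting one-dimensional problem consists of at most two convex pieces. The lemma used in the proof yields their convex programming description of the envelope over polygons as well.

KEYWORDS: convex envelopes, bivariate functions, barycentric coordinates, perspective functions.

## 1 Introduction

Branch-and-bound methods for global optimization obtain lower bounds by replacing a nonconvex function with a convex one lying below it. The tightest replacement is the convex envelope, which is known only for particular functions and regions. For the product $xy$, rectangles are treated in [10] and certain triangles in [6], while [1] gives a semidefinite description over any triangle. In [3, 13] envelopes of wider classes of functions over boxes are found by minimizing over segments through the given point.

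In [8, Theorem 2.2] Locatelli and Schoen prove a result of the latter kind for triangles, under Conditions 1–3 below. Let $\ell$ count the edges along which the function is strictly convex. Then the envelope is affine if $\ell=0$, is given by one explicit segment if $\ell=1$, and is the value of a one-dimensional problem if $\ell=2,3$. For polygons, under Conditions 1 and 2, they reduce the computation to at most $3^\ell$ convex problems, and in [9] to a single one. The KKT system of that problem is studied in [7] and, for $xy$ over nonconvex polygons, in [2]. Explicit formulas for quadratic functions over triangles appear in [4].

The proof in [8] is the only one we know of the triangle theorem in its full generality. It first identifies the generating set by appealing to the proof of a theorem in [11]. It then reduces three points to two, separately for $\ell=1,2,3$. Finally, it solves two systems of bilinear equations to parametrize the segments through the given point.

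Our proof replaces the first step by a direct exchange and simplifies the other two as follows.

- The reduction to two points does not require the pieces of the generating set to be convex. The two edges in Condition 3 can be treated as one piece, so there are two pieces for every $\ell\ge1$ and the three cases become one.
- A point and its weight are recorded together as a vector in $\mathbb R^3_+$. Convex combinations then become sums, and the admissible segments can be read off from the coordinates.

The underlying tools are known. Splitting a point along a concave direction is the idea used in [11, 14]. Merging two points along a convex segment is used in [8, Lemma 2.1] and, in dual form, in [2, 7]. Perspective functions are applied to envelopes in [5, 13]. Our contribution is the shorter argument and the single formula it produces. No result of these papers is assumed.

Section 2 contains the complete proof for triangles, followed by examples. Section 3 derives the results for polygons from the same lemma, and Section 4 concludes. The semidefinite underestimators of [8, Section 4] are a separate topic and are not discussed.

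## 2 Convex envelopes over triangles

Let $P\subset\mathbb R^2$ be a two-dimensional polytope. Throughout, $f:P\to\mathbb R$ is lower semicontinuous, and twice differentiable in the interior of $P$. We call a nondegenerate segment in $P$ *concave* or *strictly convex* if the restriction of $f$ to it has that property. The hypotheses of [8] are the following, the last one being used only for triangles.

**Condition 1** At every interior point, $f$ has an indefinite Hessian.

**Condition 2** Every edge is concave or strictly convex.

**Condition 3** If all three edges are strictly convex, two of them can be chosen so that any two distinct points of their union are joined by a strictly convex segment.

A *representation* of $K\in P$ is a finite convex combination $K=\sum_i w_iQ_i$, with $Q_i\in P$ and $w_i>0$. Repeated points are always combined. Its *cost* is $\sum_i w_if(Q_i)$. We start, as in [8], from the standard description of the convex envelope:

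$$CE_{f,P}(K)=\text{the minimum cost of a representation of }K. \tag{1}$$

The minimum is attained by compactness and lower semicontinuity, since three points suffice by Carathéodory's theorem [12, Corollary 17.1.5].

Let $G$ be the union of the vertices and the strictly convex edges of $P$.

**Lemma 2.1** *Under Conditions 1 and 2, every $K\in P$ has a representation of minimum cost whose points lie in $G$, no two of them being joined by a strictly convex segment.*

**Proof.** Take a representation of minimum cost. Suppose that one of its points $Q$ is interior. For a short vector $d$ in a direction of negative curvature at $Q$ we have $f(Q+d)+f(Q-d)<2f(Q)$, so sharing the weight of $Q$ equally between $Q\pm d$ would lower the cost. Thus all the points lie on edges.

Replace each point of a concave edge by the corresponding combination of the endpoints of that edge. The cost does not increase, and all the points now lie in $G$. If two of them were joined by a strictly convex segment, moving both weights to their weighted mean would lower the cost. □

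Now let $P=T$ be a triangle with vertices $V_1,V_2,V_3$ and with $\ell$ strictly convex edges. For $\ell\geq1$, number the vertices so that $B=[V_1,V_3]$ is strictly convex and $G=A\cup B$, with $A$ as in the table below. For $\ell=3$, the edges forming $A$ are those of Condition 3. The table also defines an interval $I$ in terms of the barycentric coordinates $\lambda=(\lambda_1,\lambda_2,\lambda_3)$ of a point $K\in T$.

| $\ell$ | $A$ | $I$ |
|---|---|---|
| 1 | $\{V_2\}$ | $\{0\}$ |
| 2 | $[V_2,V_3]$ | $[0,\lambda_3]$ |
| 3 | $[V_1,V_2]\cup[V_2,V_3]$ | $[-\lambda_1,\lambda_3]$ |

We record a point of $T$ with weight $w>0$ by the vector $u\in\mathbb R^3_+$ equal to $w$ times its barycentric coordinates. Its contribution to the cost is

$$F(u)=(u_1+u_2+u_3)\,f\!\left(\frac{u_1V_1+u_2V_2+u_3V_3}{u_1+u_2+u_3}\right),$$

and we set $F(0)=0$. A representation of $K$ is then a way of writing $\lambda$ as a sum of nonnegative vectors. Put $t^+=\max\{t,0\}$ and $t^-=\max\{-t,0\}$.

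**Theorem 2.2** *Assume Conditions 1–3 and let $K\in T$. If $\ell=0$, then $CE_{f,T}(K)=\sum_i\lambda_if(V_i)$. If $\ell\ge1$, then*

$$CE_{f,T}(K)=\min_{t\in I}\varphi(t),\qquad \varphi(t)=F(t^-,\lambda_2,t^+)+F(\lambda_1-t^-,\,0,\,\lambda_3-t^+). \tag{2}$$

**Proof.** Take the representation given by Lemma 2.1. If $\ell=0$, it uses only vertices, which proves the first statement.

Let $\ell\ge1$. Any two distinct points of $A$ are joined by a strictly convex segment, and the same holds for $B$. Hence the representation has at most one point in each of these sets. Let $u$ be the vector of its point in $A$, or $u=0$ if there is none. Then $\lambda-u$ is zero or is the vector of a point of $B$, so $u_2=\lambda_2$.

By the definition of $A$ we have $u_1u_3=0$, with $u_1=0$ if $\ell\le2$ and $u_3=0$ if $\ell=1$. Thus $u=(t^-,\lambda_2,t^+)$ for $t=u_3-u_1$, and $0\le u\le\lambda$ gives $t\in I$. The minimum cost is therefore $\varphi(t)$. Conversely, every value of $\varphi$ on $I$ is the cost of a representation of $K$, so none is smaller. □

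The parameter $t$ reveals a property that is not stated in [8].

**Observation 2.3** *The function $\varphi$ is convex on $[0,\lambda_3]$ if $\ell\ge2$, and also on $[-\lambda_1,0]$ if $\ell=3$.*

**Proof.** On the cone of vectors that record points of one strictly convex edge, together with $0$, the function $F$ is positively homogeneous and subadditive, hence convex. On each stated interval, both arguments of $F$ in (2) are affine in $t$, and each stays in one such cone. □

### Comparison with the original statement

We check that Theorem 2.2 contains [8, Theorem 2.2], including the particular one-dimensional problems constructed there. For $\ell=0$ the statements coincide. For $\ell=1$ and $K\neq V_2$, formula (2) reads

$$CE_{f,T}(K)=\lambda_2f(V_2)+(1-\lambda_2)f(H),$$

where $H$ is the point at which the line through $V_2$ and $K$ meets $B$. This is the formula of [8], where the vertex opposite to $B$ is called $V_1$.

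For $\ell=2,3$, the variable in [8] is the position $\mu$ of the point $\mu V_1+(1-\mu)V_3$ of $B$, that is,

$$\mu=\frac{\lambda_1-t^-}{\lambda_1+\lambda_3-|t|}.$$

For interior $K$, this maps $[0,\lambda_3]$ bijectively onto $[\lambda_1/(1-\lambda_2),1]$, and $[-\lambda_1,0]$ onto $[0,\lambda_1/(1-\lambda_2)]$. The weight of the point of $B$ is $\lambda_1/\mu$ on the first interval and $\lambda_3/(1-\mu)$ on the second. Accordingly, $\varphi$ becomes the function $g_1(\mu)$ of [8] on the first and $g_2(\mu)$ on the second. On the boundary of $T$ the denominators in $g_1$ and $g_2$ may vanish, whereas (2) holds as written.

### Examples

**Indefinite quadratic functions.** Let $f$ have quadratic part $q$, let $\ell\ge2$, and let $K$ be interior. Put

$$\alpha=\sqrt{q(V_1-V_3)},\qquad \beta=\sqrt{q(V_2-V_3)},\qquad w=\lambda_2+t.$$

Since $f(sU+(1-s)V)=sf(U)+(1-s)f(V)-s(1-s)q(U-V)$, for $t\in[0,\lambda_3]$ we obtain

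$$\varphi(t)=\sum_i\lambda_if(V_i)-\alpha^2\lambda_1-\beta^2\lambda_2+\frac{(\alpha\lambda_1)^2}{1-w}+\frac{(\beta\lambda_2)^2}{w}.$$

Let $\sigma=\alpha\lambda_1+\beta\lambda_2$. By the Cauchy–Schwarz inequality, the last two terms add up to at least $\sigma^2$, with equality at $w=\beta\lambda_2/\sigma$. By convexity, the best admissible $w$ is the point of $[\lambda_2,1-\lambda_1]$ nearest to this value. This gives the envelope for $\ell=2$. For $\ell=3$, repeat the computation with the indices 1 and 3 exchanged and take the smaller result.

**$f(x,y)=xy$, with $V_1=(0,1)$, $V_2=(0,0)$, $V_3=(2,2)$.** Here $\ell=2$, $\lambda=(y-x,\ 1-y+x/2,\ x/2)$, $\alpha=\sqrt2$ and $\beta=2$. The value $2\lambda_2/\sigma$ is always at least $\lambda_2$. It is at most $1-\lambda_1$ exactly when $\sigma\le\sqrt2$. Hence, at interior points,

$$CE_{f,T}(x,y)=\begin{cases}2x+2y-4+\big(2-(\sqrt2-1)x-(2-\sqrt2)y\big)^2 & \text{if } x/\sqrt2+y\ge1,\\[4pt] \dfrac{x^2}{1+x-y}&\text{otherwise,}\end{cases}$$

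in agreement with the third example of [8, Section 2].

## 3 Convex envelopes over polygons

For completeness, we also derive the results of [8, Section 3], in the stronger form due to [9] (see also [2, Lemma 2.5]). No novelty is claimed in this section. Apart from Lemma 2.1, the arguments are classical ones about conjugate functions and supporting hyperplanes.

By (1) and compactness, $CE_{f,P}$ is lower semicontinuous. A closed convex function is the supremum of its affine underestimators [12, Theorem 12.1], so

$$CE_{f,P}(K)=\sup\{L(K): L\text{ affine},\ L\le f\text{ on }P\}. \tag{3}$$

Let $\mathcal G$ consist of the strictly convex edges and of the vertices lying on none of them, regarded as singletons. For $e\in\mathcal G$ and $p\in\mathbb R^2$, define

$$\eta_e(p)=\min_{Q\in e}\,[f(Q)-p^TQ].$$

**Theorem 3.1** *Under Conditions 1 and 2, each $\eta_e$ is concave and continuously differentiable, and for every $K\in P$*

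$$CE_{f,P}(K)=\sup_{p\in\mathbb R^2,\ c\in\mathbb R}\{c:\ c\le\eta_e(p)+p^TK\ \text{ for all }e\in\mathcal G\}. \tag{4}$$

*The supremum is attained if $K$ is interior or if $f$ is Lipschitz on $P$, in particular if $f$ is $\mathcal C^2$ on $P$. Every optimal $(p,c)$ gives a supporting hyperplane $L(Q)=c+p^T(Q-K)$ of the envelope at $K$.*

**Proof.** The constraints in (4) say that $L\le f$ on $G$. Averaging this inequality over the representations of Lemma 2.1 gives $L\le CE_{f,P}\le f$ on $P$. Hence (4) is the same problem as (3), and an optimal $L$ supports the envelope at $K$.

The function $\eta_e$ is a minimum of affine functions of $p$, so it is concave. The minimizer $Q_e(p)$ is unique, because $e$ is a point or a strictly convex edge. If $p_n\to p$, every limit point of $Q_e(p_n)$ is a minimizer for $p$, so $Q_e$ is continuous. Using each of $Q_e(p)$ and $Q_e(p+d)$ as a trial point for the other problem gives

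$$-d^TQ_e(p+d)\le\eta_e(p+d)-\eta_e(p)\le-d^TQ_e(p).$$

Thus $\eta_e$ has the continuous gradient $-Q_e$.

For attainment, let $D$ be the face of $P$ containing $K$ in its relative interior. The restriction of the convex function $CE_{f,P}$ to $D$ has a subgradient at $K$. So there is an affine $L$ with $L\le f$ on $D$ and $L(K)=CE_{f,P}(K)$. If $D=P$, we are done.

Otherwise, suppose that $f$ is Lipschitz. Choose an affine $h$ that vanishes on $D$ and is at least 1 at the remaining vertices. Any $Q\in P$ can be written as $(1-s)Q'+sQ''$, with $s\in[0,1]$, $Q'\in D$, and $Q''$ in the convex hull of those vertices. Then $s\le h(Q)$, so $\|Q-Q'\|\le h(Q)\operatorname{diam}P$. Since $f-L$ is Lipschitz and nonnegative on $D$, we have $f-L\ge-Mh$ on $P$ for some constant $M$. Therefore $L-Mh$ attains the supremum. □

To recover the statements of [8], let a strictly convex edge $e$ be given by $y=mx+r$ with $x_1\le x\le x_2$, exchanging the coordinates if it is vertical. Put $f_e(x)=f(x,mx+r)$ and $p=(a,b)$. The $3^\ell$ subproblems of [8] come from dividing (4), for each such edge, according to whether $a+bm$ lies below, between or above the numbers $f_e'(x_1)$ and $f_e'(x_2)$. The function shown to be concave in [8, Theorem 3.1], by computing its Hessian, is

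$$g(a,b)=\min_x\,[f_e(x)-(a+bm)x].$$

It is concave as a minimum of affine functions. In the middle region, where it is used, it equals $\eta_e(a,b)+br$.

## 4 Conclusions

Under Conditions 1–3, a triangle with at least one strictly convex edge has two boundary pieces, each carrying at most one point of a suitable optimal representation. In weighted barycentric coordinates this fact is formula (2). The formula gives the theorem of Locatelli and Schoen and reduces the evaluation of the envelope to at most two one-dimensional convex problems. Under Conditions 1 and 2, the same lemma leads to their three-dimensional convex problem for polygons.

## References

[1] K. M. Anstreicher, S. Burer, Computable representations for convex hulls of low-dimensional quadratic forms, *Mathematical Programming*, 124: 33-43 (2010)

[2] A. Göß, J. Krause, M. Kuchlbauer, T. Kuen, On convex envelopes of bilinear terms over polygonal domains, arXiv:2610.39826 (2026)

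[3] M. Jach, D. Michaels, R. Weismantel, The convex envelope of (n–1)-convex functions, *SIAM Journal on Optimization*, 19(3): 1451-1466 (2008)

[4] T. Karmarkar, Y. Lucet, Computing the convex envelope of bivariate piecewise linear-quadratic functions in linear time, arXiv:2609.19343 (2026)

[5] A. Khajavirad, N. V. Sahinidis, Convex envelopes generated from finitely many compact convex sets, *Mathematical Programming*, 137: 371-408 (2013)

[6] J. Linderoth, A simplicial branch-and-bound algorithm for solving quadratically constrained quadratic programs, *Mathematical Programming*, 103: 251-282 (2005)

[7] M. Locatelli, On the computation of convex envelopes for bivariate functions through KKT conditions, preprint, *Optimization Online* (2016)

[8] M. Locatelli, F. Schoen, On convex envelopes and underestimators for bivariate functions, preprint, *Optimization Online* (2009)

[9] M. Locatelli, F. Schoen, On convex envelopes for bivariate functions over polytopes, *Mathematical Programming*, 144: 65-91 (2014)

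[10] G. P. McCormick, Computability of global solutions to factorable nonconvex programs: Part I, Convex underestimating problems, *Mathematical Programming*, 10: 147-175 (1976)

[11] A. Rikun, A convex envelope formula for multilinear functions, *Journal of Global Optimization*, 10: 425-437 (1997)

[12] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton (1970)

[13] M. Tawarmalani, N. V. Sahinidis, Semidefinite relaxations of fractional programs via novel convexification techniques, *Journal of Global Optimization*, 20: 137-158 (2001)

[14] M. Tawarmalani, N. V. Sahinidis, Convex extensions and envelopes of lower semi-continuous functions, *Mathematical Programming*, 93: 247-263 (2002)
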